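\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal W}
\newcommand{\Pa}{\mathcal P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Multi-User MABs with a Known Gap and Independent Rewards: Learning an Optimal Matching with Arbitrarily Many Ties and No Common Channel Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long $K$ uncoordinated users need to settle on an optimal assignment of $M\ge K$ channels when mean rewards are user dependent and collisions give zero reward. The users are synchronized, recognize collisions, receive mutually independent bounded rewards, and know a lower bound $g\le1$ on the loss of any suboptimal matching. The number of optimal matchings is unrestricted, and the users have neither IDs nor a common numbering of the channels. We give a policy that commits to an optimal matching with probability $1-\delta$ within $(M/g^2+K^2)\,\mathrm{polylog}(M/(g\delta))$ slots. For $g\le\min\{1/8,\sqrt M/K\}$ and $\delta\le1/4$ this is optimal up to the logarithmic factor. The bound counts slots, and the policy is not computationally efficient. For small $g$, dropping either independence or the known gap forces $K^2/g^2$ slots, up to logarithms, even under central control.
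\end{abstract}

\section{Introduction}

Radios that share a band without a controller have to find a good assignment of channels from their own transmissions. The quality of a channel depends on who uses it, so the best assignment is a maximum weight matching between $K$ users and $M$ channels with unknown weights. We ask how many slots pass before the users can commit to such a matching. Write $g$ for a known lower bound on the loss of any suboptimal matching. One user alone needs on the order of $M/g^2$ slots to find her best channel. A network seems to need many more, because a loss of $g$ can be spread over all $K$ users and there are exponentially many matchings to compare.

For rewards that do not depend on the user, musical chairs \cite{mc} places the users on distinct channels, and \cite{sic} showed that they can exchange messages through deliberate collisions. A survey is given in \cite{survey}. The fully distributed problem with user dependent rewards was introduced in \cite{got}.

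Our starting point is the policy of Magesh and Veeravalli \cite{mv}, which assumes a known gap and allows several optimal matchings. It estimates every mean to accuracy of order $g/M$ and broadcasts all the estimates. Its analysis allots on the order of $M^3/g^2$ slots per epoch to exploration and $\tilde O(KM^3)$ to communication, where $\tilde O$ hides logarithmic factors. Estimating every mean to accuracy of order $g/K$ also suffices, and takes $\tilde O(K^2M/g^2)$ slots. The policies in \cite{metc} and \cite{beacon} do not need the gap. The regret bound $\tilde O(K^2M\log T/g)$ of \cite{beacon} again allows $\tilde O(K^2M/g^2)$ suboptimal slots. All these policies use a common numbering of the channels. Private numberings have been studied for other tasks in cognitive radio networks \cite{gknz}.

With a central controller, the question belongs to combinatorial pure exploration \cite{cpe,cglqw}. The fixed-confidence algorithms there are correct on all instances, whatever the gap. We show that, for small $g$, any such algorithm needs $K^2/g^2$ slots up to logarithms on some instance with gap at least $g$.

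Our main result is that users who know $g$ and have independent rewards need only $\tilde O(M/g^2+K^2)$ slots, for any number of optimal matchings and with private channel labels. When $M$ is of order $K$ and $g\le K^{-1/2}$, this saves a factor of about $K^2$ over the bounds above. In that range, knowing the gap is worth a factor of about $K$, and the whole network learns about as fast as one user. We do not bound the computation done between slots.

Ties are the main difficulty. There may be exponentially many optimal matchings, and noise can make one of exponentially many slightly worse matchings look better than all of them. Our policy keeps every instance that has gap at least $g$ and agrees with the data, together with one optimal matching for each. We prove that these matchings can be re-chosen so that they are few and can all be estimated cheaply. Better estimates then make them fewer still.

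The proof uses the feedback arc set theorem of \cite{seymour,enss} and the standard decomposition of a graph into expanders \cite{kvv}. The use of a leader follows \cite{metc}. One of the lower bounds uses the moment matching method of \cite{lns,cailow}.

\section{System Model}

There are $K$ users and $M$ channels, with $2\le K\le M$. In each slot every user picks a channel. A user $j$ who is alone on channel $m$ receives a reward in $(0,1]$, drawn from a fixed distribution with mean $\mu_j(m)$. Colliding users receive zero, and so recognize the collision. Rewards are independent across users, channels and slots. A user sees only her own actions and rewards.

The users start together and have private randomness. They know $M$ but not $K$, and they have no IDs. Each user numbers the channels in her own arbitrary order.

A matching $a$ gives distinct channels to the users and has value $\sum_j\mu_j(a_j)$. Let $J_1$ be the largest value. The users know a number $g\in(0,1]$ such that
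\begin{equation}\label{eq:gap}
\text{every matching has value $J_1$ or value at most $J_1-g$.}
\end{equation}
This is the assumption of \cite{mv}, where $g$ is a lower bound on $2M\Delta$. It places no limit on the number of optimal matchings. The users \emph{commit} when each picks a channel that she never leaves. Given an error probability $\delta\in(0,1/2)$, we put $\Lambda=\log(2M/(g\delta))$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may differ between occurrences.

\section{Algorithm}

The policy has three phases, after which the users commit.

\subsection{Fixing phase}

For $CM\Lambda$ slots, each user picks uniformly random channels until she is alone on one. That channel becomes her \emph{home}, and she stays there.

A leader is then elected in $C\Lambda$ rounds of $M$ slots. All users start as candidates. In each round every candidate tosses a fair coin. Those with heads sweep through all the channels, and all other users stay home. A candidate who stays home and sees a collision withdraws. After the last round the remaining candidate sweeps once more, and so learns $K$ and all the homes.

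The leader sends a bit to a follower by either visiting that follower's home or staying on her own. In a window of $CM\Lambda$ slots she tells each follower $K$ and an ID, opening each message with a collision. All later messages follow a fixed timetable, and only the follower concerned pays attention. To receive a bit, the leader sits on the follower's home, and the follower either stays or leaves.

\subsection{Exploration phase}

All users pick uniformly random channels for $CM\Lambda/g^2$ slots. Each user keeps a \emph{shortlist} of the $K$ channels with the highest averages of collision-free rewards.

The shortlisted channels then receive common names, in $CK\Lambda$ rounds of $CK\Lambda$ slots. At the start of a round each user draws a \emph{station} uniformly from her shortlist. In each slot she uses her station with probability $3/4$, and otherwise a uniformly random channel of her shortlist. She flags her station, and every other shortlisted channel on which most of her visits in the round collided. The \emph{name} of a channel is its sequence of flags over the rounds.

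The leader announces a random point of a field with $2^{C\Lambda}$ elements. The users read their names as polynomials and report the values at this point. The leader now knows which shortlisted channels coincide.

\subsection{Matching phase}

Let $n\le M$ be the number of distinct shortlisted channels. Let $G$ be the bipartite graph that joins each user to her shortlist, with $n-K$ dummy users added who are adjacent to all $n$ channels and have reward zero. In this subsection and in the lemmas below, a matching is a perfect matching of $G$. We fix an order on the matchings, to which the word ``first'' refers. For a vector $x$ indexed by edges and an edge set $F$, we write $x(F)=\sum_{e\in F}x_e$.

An \emph{instance} is a real weight vector $w$ on the edges such that every matching is either optimal or at least $1$ below the optimum. The true instance is $w^*=\mu/g$.

A \emph{design} gives each edge a length $\ell_e\in\{1/n,2/n,\dots,1\}$. Its load is
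\[
\load(\ell)=\max_v\sum_{e\ni v}1/\ell_e .
\]
A \emph{batch} draws a prescribed number, at least $L/(g^2\ell_e)$, of fresh samples of each edge $e$. It returns the vector $\hat w$ of sample means divided by $g$. By Hoeffding's inequality, every vector $z$ chosen before the batch satisfies
\begin{equation}\label{eq:hoef}
\Pr\big(|z\cdot(\hat w-w^*)|\ge s\big)\le2\exp\Big(-2Ls^2\Big/\sum_ez_e^2\ell_e\Big).
\end{equation}
Thus $\ell(a)$ controls the variance of the estimated value of $a$. The parameters are
\[
\lambda=\lceil\log_2(2n)\rceil,\qquad t=10\lambda,\qquad \varepsilon=c/\lambda^2,\qquad P=C\lambda^9,\qquad L=CP\log(2/\delta).
\]

The leader keeps a set $\W$ of instances. Each $w\in\W$ has a \emph{representative} $a_w$, which is a matching optimal for $w$. The set $\W$ is divided into groups. A group may carry an edge set $R$ and a partition $\Pa$ of the vertices into \emph{blocks}. A matching \emph{respects} $\Pa$ if none of its edges joins two different blocks. The leader uses two operations.
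\begin{itemize}
\item \textsc{Test} takes a batch. It keeps only those $w$ for which $|w(a)-\hat w(a)|\le\kappa/4$ for all current representatives $a$.
\item \textsc{Replace} changes each representative to another, specified, optimal matching. It takes $O(\lambda)$ batches and discards some instances so that the representatives remain few (Lemma~\ref{lem:replace}).
\end{itemize}

Algorithm~\ref{alg} gives her rule. The families $\F_w$ in it are defined in Lemma~\ref{lem:fas}. If $\W$ becomes empty, she announces any matching. Every choice she makes is a function of the finitely many bits she has received.

\begin{algorithm}[ht]
\caption{Matching phase, as run by the leader}\label{alg}
Set $\ell\equiv1$ and $k=nP$, and take a batch\;
Let $\W$ be the set of instances with $\|w-\hat w\|_\infty\le\varepsilon/2$, and let $a_w$ be the first optimal matching of $w$\;
\While{$k\ge8P$}{
Set $V=k/P$, $U=(2t+1)V$ and $\kappa=2\sqrt{kU}$\;
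\textbf{Reduce the number of representatives:}\\
Form a single group, with $R=\emptyset$ and a single block, and \textsc{Test}\;
\For{$i=1,\dots,t$}{
In each group, let $B$ be the representative of one member, and add $B$ to $R$\;
\textsc{Replace} $a_w$ by the first minimizer of $\ell(a\setminus R)$ among the optimal matchings of $w$ that respect $\Pa$\;
\textsc{Test}, and split each group by Lemma~\ref{lem:split}\;
}
For each $w$, take $F\in\F_w$ minimizing $|F\cap R|$, and let $a_w$ be the first matching contained in $R\setminus F$\;
\textbf{Reduce their variance:}\\
Form a single group and set $V'=U$\;
\While{$V'>V/2$}{
\textsc{Test}, and then let $B$ be any representative\;
\textsc{Replace} $a_w$ by the first minimizer of $\ell(a\setminus B)$ among the optimal matchings of $w$\;
\textsc{Test}, update $\ell$ by Lemma~\ref{lem:design}, and set $V'\leftarrow3V'/4$\;
}
Set $k\leftarrow k/2$\;
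}
Take a batch, and announce the representative with the largest value under $\hat w$\;
\end{algorithm}

\section{Analysis}

\begin{theorem}\label{thm:main}
Assume that the users are synchronized and recognize collisions, that the rewards are bounded and mutually independent as in Section II, and that \eqref{eq:gap} holds with $g$ known. Then, with probability at least $1-\delta$, the policy commits to an optimal matching within
\[
\tau=\Big(\frac M{g^2}+K^2\Big)\Lambda^{C}
\]
slots. This holds for any number of optimal matchings and any private numberings of the channels.
\end{theorem}

On this event the total loss in mean reward is at most $K\tau$ over every horizon. We prove five lemmas and then bound the three phases in turn.

\subsection{Cuts with few crossing edges}

For an instance $w$, fix an optimal dual solution $(u,p)$ of the assignment problem, and let $r_w(j,m)=u_j+p_m-w(j,m)\ge0$. Then $r_w(a)$ is the loss of the matching $a$. Let $H_w$ be the union of the optimal matchings. We have $r_w=0$ on $H_w$, so a matching is optimal exactly when it lies in $H_w$.

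We call the connected components of $H_w$ \emph{classes}. Each class has as many users as channels. The \emph{class digraph} has one node for each class. For each edge $(j,m)\notin H_w$ it has an arc from the class of $j$ to the class of $m$. Loops count as directed cycles. A feedback arc set is a set of arcs that meets every directed cycle.

For a matching $a$, let $D_a$ be the digraph whose nodes are the edges of $a$. For each edge $(j,m)\notin a$ it has an arc from the node containing $j$ to the node containing $m$. Its directed cycles are the alternating cycles of $a$.

We use the following theorem of Seymour \cite{seymour}, in the weighted form of \cite{enss}. There is a number $\alpha=O(\lambda^2)$, with $\alpha\ge1$, that has the following property. If a digraph on at most $n$ nodes has arc lengths $r\ge0$ under which every directed cycle has length at least $1$, then for all arc weights $x\ge0$ there is a feedback arc set $F$ with $x(F)\le\alpha\,r\cdot x$.

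\begin{lemma}\label{lem:fas}
Every directed cycle of the class digraph has $r_w$-length at least $1$. There is a family $\F_w$ of at most $n^2+1$ feedback arc sets of this digraph such that, for every $x\ge0$, some $F\in\F_w$ has $x(F)\le\alpha\,r_w\cdot x$. For each $F\in\F_w$, the matchings that avoid $F$ are exactly the optimal ones.
\end{lemma}

\begin{proof}
Let $a$ be optimal. Every edge of $H_w\setminus a$ lies on an alternating cycle inside $H_w$. Hence each class is strongly connected in $D_a$ by arcs of length zero. A cycle of the class digraph therefore lifts to an alternating cycle of the same length. Switching $a$ along it gives a matching that leaves $H_w$, so the length is at least $1$.

By the cited theorem and the minimax theorem, some convex combination of indicator vectors of feedback arc sets is at most $\alpha r_w$ in every coordinate. By Carath\'eodory's theorem, $n^2+1$ sets suffice. These form $\F_w$.

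The edges of a matching outside $H_w$ enter and leave each class equally often. If there are any, they contain a directed cycle and so meet $F$. Conversely, $F$ is disjoint from $H_w$.
\end{proof}

Given a real function $f$ on the vertices, an edge \emph{crosses} the level $\theta$ if exactly one of its ends has $f\le\theta$.

\begin{lemma}\label{lem:levels}
Let $\xi\ge0$ be edge costs, and let $a$ be a cheapest matching among those that avoid a set $F$. There is a function $f$ on the vertices with $f(m)-f(j)\le\xi(j,m)$ for all edges $(j,m)\notin F$, and with equality on $a$. For every convex combination $x$ of matchings there is a function $y_x\ge0$ with $\int y_x\le\xi\cdot x$, identically zero if $\xi\cdot x=0$, such that at every level $\theta$:
\begin{enumerate}
\item[(i)] at most $x(F)+y_x(\theta)$ edges of $a$ cross;
\item[(ii)] the crossing edges have total $x$-weight at most $2(x(F)+y_x(\theta))$.
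\end{enumerate}
\end{lemma}

\begin{proof}
Linear programming duality gives $f$. Say that $(j,m)$ rises if $f(j)\le\theta<f(m)$, and falls if $f(m)\le\theta<f(j)$. The rising weight of $x$ minus its falling weight equals the number of users with $f\le\theta$ minus the number of such channels. This does not depend on $x$. No edge of $a$ falls, so the difference is the number of crossing edges of $a$. Both that number and the falling weight of $x$ are therefore at most the rising weight of $x$. Let $y_x(\theta)$ be the rising weight outside $F$. An edge $e\notin F$ rises on a set of levels of measure at most $\xi_e$, and never rises if $\xi_e=0$.
\end{proof}

\subsection{Changing the representatives}

The next lemma defines \textsc{Replace}. In Algorithm~\ref{alg}, the requested matching is always the optimal matching of $w$ that is least in a total order common to the group.

\begin{lemma}\label{lem:replace}
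Give each group a total order on the matchings, and let $a'_w$ be the least optimal matching of $w$ in the order of its group. Suppose that $\ell(a_w),\ell(a'_w)\le V_0$ for all $w$, where $V_0\ge1$. Using $O(\lambda)$ batches, the leader can discard instances so that the number of distinct pairs (group of $w$, $a'_w$) is at most $n^{O(V_0)}$ times the number of distinct pairs (group of $w$, $a_w$). The true instance is discarded with probability at most $n^{O(1)}e^{-L/200}$.
\end{lemma}

\begin{proof}
The leader does the following for each representative $a$, using the same batches for all of them. Consider the arc of $D_a$ given by an edge $e$, and let $e'$ be the edge of $a$ at the same user. Give this arc the length $\ell_e+\ell_{e'}\le2$ and the unknown cost $w^*_{e'}-w^*_e$.

For nodes $u,v$ and budgets $b\in\{0,1/n,\dots,4\}$ she builds simple paths $Q_i(u,v,b)$ from $u$ to $v$ of length at most $b$. Some of them may be undefined. The path $Q_0(u,v,b)$ is the empty path if $u=v$. Otherwise it is the arc from $u$ to $v$, if that arc exists and fits the budget. For $i=1,\dots,\lambda$, the candidates for $Q_i(u,v,b)$ are the walks $Q_{i-1}(u,x,b')\,Q_{i-1}(x,v,b-b')$ with their loops erased. She takes a batch and selects the candidate of least estimated cost.

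Put $Q(u,v)=Q_\lambda(u,v,4)$. With one more batch, she lets $A(u,v)$ be the set of arcs $e=(x,y)$ for which the estimated cost of $Q(u,x)\,e\,Q(y,v)$ is at most the estimated cost of $Q(u,v)$ plus $1/2$.

She keeps $w$ only if $a'_w$ is the least matching in a graph of the following form: the union of $a_w$, all the sets $A(u,u)$, and at most $2V_0$ further sets $A(u,v)$, all computed for $a_w$. There are $n^{O(V_0)}$ such graphs for each $a_w$, which proves the bound on the number of pairs.

It remains to show that $w^*$ is kept. Only the computation for $a=a_{w^*}$ matters, and this matching is fixed before the batches. By \eqref{eq:hoef}, except with the stated probability, every arc and path considered for $a$ is estimated to within $1/10$.

Every closed walk in $D_a$ costs either $0$ or at least $1$. Call a walk \emph{tied} if it is part of a closed walk of cost $0$. Tied walks lie in $H_{w^*}$. Concatenations and loop erasures of tied walks are tied. If there is a tied walk from $u$ to $v$, then all tied walks from $u$ to $v$ have the same cost, and every other walk from $u$ to $v$ costs at least $1$ more.

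We claim that $Q_i(u,v,b)$ is tied whenever some tied path from $u$ to $v$ has at most $2^i$ arcs and length at most $b$. This is clear for $i=0$. For $i\ge1$, split the path in half. By induction one candidate is tied. The selected candidate costs at most $1/5$ more, so it is tied too.

Now let $\Pi$ be a tied path from $u$ to $v$, or a cycle of cost $0$ through $u=v$, of length at most $4$. Each comparison defining $A(u,v)$ has error at most $2/5$. By the claim, $\Pi\subseteq A(u,v)\subseteq H_{w^*}$. Likewise $A(u,u)\subseteq H_{w^*}$ for every $u$.

The matchings $a$ and $a'_{w^*}$ differ by cycles of cost $0$ and total length at most $2V_0$. The sets $A(u,u)$ cover the cycles of length at most $4$. The other cycles can be cut into at most $2V_0$ paths of length at most $4$. So one of the permitted graphs contains $a'_{w^*}$ and lies in $H_{w^*}$. Its least matching is $a'_{w^*}$.
\end{proof}

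\subsection{Making the representatives few}

Suppose that $a_w$ respects $\Pa$. Call the edges of $a_w\setminus R$ \emph{private}. Let $m_Z(w)$ be their total length in the block $Z$, and put
\[
\Phi(w)=\sum_{Z\in\Pa}m_Z(w)^2 .
\]

\begin{lemma}\label{lem:split}
Consider a group with data $(R,\Pa)$, and a matching $B\subseteq R$ that respects $\Pa$. Suppose that each $a_w$ minimizes $\ell(a\setminus R)$ among the optimal matchings of $w$ that respect $\Pa$. Suppose also that $r_w(B)\le\kappa$ and $r_w(a_{w'})\le\kappa$ for all members $w,w'$, where $\kappa\ge1$. Then the group can be split into $n^{O(\alpha\kappa)}$ groups with new data $(R',\Pa')$ such that, for every member $w$: $R\subseteq R'\subseteq R\cup a_w$, the matching $a_w$ respects $\Pa'$, and $\Phi(w)$ is at most $3/4$ of its old value.
\end{lemma}

\begin{proof}
Members with $\Phi(w)=0$ keep their data. Consider any other member. If a cycle of $a_w\triangle B$ contains a private edge, then switching $a_w$ along it lowers $\ell(a\setminus R)$ and respects $\Pa$. The switch must therefore lose at least $1$. The losses of all the cycles add up to $r_w(B)$. Hence at most $\kappa$ cycles contain private edges, and at most $\kappa$ blocks have $m_Z>0$.

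\emph{Marks.} Put $s=288\alpha\kappa$. In each block with $m_Z>0$, list the private edges cycle by cycle, in cyclic order within each cycle. Lay them out as consecutive half-open intervals, of lengths $\ell_e$, that fill $(0,m_Z]$. Each multiple of $h_Z=\Phi/(sm_Z)$ puts a mark on the edge that covers it. The total number of marks is at most $\sum_Zm_Z/h_Z=s$.

Divide the members according to the vector $(m_Z)$ and the multiset of marked edges. This gives $n^{O(\alpha\kappa)}$ parts. Fix one member $\tilde w$ of each part and write $\tilde a=a_{\tilde w}$.

\emph{Cuts.} Let $w$ be in the part of $\tilde w$. By Lemma~\ref{lem:fas}, some $F\in\F_{\tilde w}$ has $|F\cap B|+|F\cap a_w|\le2\alpha\kappa$. Let $q_Z$ and $p_Z$ be the numbers of edges of $F\cap B$ and of $F\cap a_w$ in $Z$.

Let $\xi$ equal $\ell$ outside $R$ and zero on $R$. In every block, $\tilde a$ is a cheapest matching of the block that avoids $F$. Apply Lemma~\ref{lem:levels} in each block with $m_Z>0$, using a function $f$ that depends only on $\tilde w$ and $F$. Taking $x=B$ shows that every level is crossed by at most $q_Z$ edges of $\tilde a$ and at most $2q_Z$ edges of $B$.

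Integrate the number of crossing edges of $\tilde a$ over the levels up to $\theta$. This integral grows from $0$ to $m_Z$ with slope at most $q_Z$. It therefore lies in $[m_Z/3,2m_Z/3]$ on an interval of length at least $m_Z/(3q_Z)$. Since $\int y_{a_w}\le m_Z$, this interval contains a level $\theta$ with $y_{a_w}(\theta)\le3q_Z$.

Cut $Z$ at this level. At most $6q_Z+2p_Z$ edges of $a_w$ cross. For either side $X$ of the cut, the private edges of $\tilde a$ with both ends in $X$ have total length at most $2m_Z/3$.

\emph{The cut also splits $a_w$.} In the layout of either $\tilde a$ or $a_w$, the private edges with both ends in $X$ form runs of consecutive intervals. Suppose that a run does not begin the list of a cycle. Then the portion of the cycle that starts with the preceding private edge and ends just before the run contains a crossing edge. These portions are disjoint. So the number of runs is at most the number of listed cycles plus the number of crossing edges of that matching and of $B$.

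Let $c_Z$ be the sum of these two bounds, one for $\tilde a$ and one for $a_w$. Then
\[
\sum_Zc_Z\le2\kappa+\sum_Z(11q_Z+2p_Z)\le24\alpha\kappa .
\]
The length of a run differs by at most $h_Z$ from $h_Z$ times its number of marks, and the two matchings have the same marks. Hence the private edges of $a_w$ with both ends in $X$ have total length at most $2m_Z/3+h_Zc_Z$.

Add each crossing edge of $a_w$ to $R$ and make its two ends a block. What remains of each side of $Z$ also becomes a block. The new value of $\Phi$ is at most
\[
\sum_Zm_Z\Big(\frac23m_Z+h_Zc_Z\Big)\le\Big(\frac23+\frac{24\alpha\kappa}{s}\Big)\Phi=\frac34\Phi .
\]
The new data are determined by the part, the set $F$, one of at most $2n+1$ cuts in each of at most $\kappa$ blocks, and at most $12\alpha\kappa$ crossing edges. This gives $n^{O(\alpha\kappa)}$ possibilities.
\end{proof}

\subsection{Making the representatives cheap to estimate}

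\begin{lemma}\label{lem:design}
Let $B$ be a matching, $V'\ge4$ and $\kappa\ge1$. Suppose that each $a_w$ minimizes $\ell(a\setminus B)$ among the optimal matchings of $w$, with minimum at most $V'$. Suppose also that $r_w(B)\le\kappa$, $r_w(a_{w'})\le\kappa$ and $\|w-w'\|_\infty\le\varepsilon$ for all $w,w'\in\W$. Then there is a design $\ell'$ with $\ell'(a_w)\le3V'/4$ for all $w\in\W$ and
\[
\load(\ell')\le\load(\ell)+n+n\lambda^{O(1)}\kappa/V' .
\]
\end{lemma}

\begin{proof}
Let $x$ be any convex combination of the representatives, so that $r_w\cdot x\le\kappa$ for all $w\in\W$. We construct $\nu\ge0$, with sum at most $n\lambda^{O(1)}\kappa/V'$ at each vertex, such that
\begin{equation}\label{eq:goal}
\sum_{e\notin B}\frac{x_e}{1/\ell_e+\nu_e}\le\frac{V'}2 .
\end{equation}
The left side is linear in $x$ and convex in $\nu$. By the minimax theorem, a single $\nu$ then works for all $x$. Let $\ell'_e=1/n$ on $B$. Elsewhere, let $\ell'_e$ be $1/(1/\ell_e+\nu_e)$ rounded up to a multiple of $1/n$. This gives $\ell'(a_w)\le V'/2+1\le3V'/4$ and the stated load.

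From now on we consider only edges outside $B$, and $\nu_e=0$ unless stated otherwise. Call $x_e\ell_e$ the \emph{mass} of $e$. The total mass is at most $V'$. The term of $e$ in \eqref{eq:goal} is at most its mass, and also at most $x_e/\nu_e$.

\emph{Step 1: reduction to expanders.} Edges with $x_e\le1/(16n^2)$ contribute at most $V'/16$. Fix $\tilde w\in\W$. Edges with $r_{\tilde w}(e)>\varepsilon$ have total $x$-weight at most $\kappa/\varepsilon$. We give them $\nu_e=16\kappa/(\varepsilon V')$, so they also contribute at most $V'/16$.

Divide the other edges into $O(\lambda^2)$ graphs. In each of them $x_e\in[p,2p)$ and $\ell_e\in[s,2s)$ for some powers of two $p$ and $s$. Put
\[
q=2\alpha\kappa,\qquad\phi=c/\lambda,\qquad A=40q/\phi^2,\qquad\Theta=A/p .
\]
In each graph, apply the following rules as long as possible. Degrees refer to the current graph, and $\vol$ is the sum of degrees.
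\begin{enumerate}
\item[(a)] If an edge $e=(j,m)$ has $\deg(j)\deg(m)\le\Theta$, set $\nu_e=\rho/\max\{\deg(j),\deg(m)\}$ and remove $e$. Here $\rho=C\lambda^3An/V'$.
\item[(b)] If a vertex set $X$ in a component has at most half the volume of that component, and fewer than $\phi\vol(X)$ edges leave $X$, remove those edges.
\end{enumerate}

The removals by rule (a) at a given vertex occur at distinct degrees. They therefore add $O(\rho\lambda)$ to the sum of $\nu$ there. Such an edge contributes at most $2A/(\rho\min\{\deg(j),\deg(m)\})$ to \eqref{eq:goal}. Charge this to its end of smaller degree. The total over all vertices and all graphs is $O(\lambda^3An/\rho)\le V'/16$.

In rule (b), charge $\phi$ to each edge end in $X$. An end is charged $O(\lambda)$ times, since the volume of its component at least halves each time. So rule (b) removes at most $1/64$ of the edges of each graph, and hence mass at most $V'/16$ in total.

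Call the remaining components that have edges \emph{cores}. It suffices to prove that the cores have total mass at most $V'/4$. Since neither rule applies, each core $S$ has two properties.
\begin{enumerate}
\item[(E)] At least $\phi\vol(X)$ edges leave any set $X$ with $\vol(X)\le\vol(S)/2$.
\item[(N)] Any set containing at least half of the neighbors of a vertex has volume more than $\Theta/2$. Also, $S$ has more than $\Theta$ edges.
\end{enumerate}
Fix $w\in\W$. By Lemma~\ref{lem:fas}, choose $F\in\F_w$ with $x(F)+|F\cap B|\le q$.

\emph{Step 2: few edges of a core lie outside $H_w$.} Order the classes of $w$ so that all arcs outside $F$ go forward. Between an initial segment of classes and the rest, the forward and backward $x$-weights are equal, and the backward weight is at most $q$. So at most $2q/p$ edges of $S$ join the two sides.

Choose a class such that the vertices of $S$ before it, and those after it, each have at most half the volume of $S$. By (E), each of these two sets has volume at most $2q/(p\phi)$. An edge of $S$ outside $H_w$ either touches one of these sets or is a loop of the class digraph, and loops are in $F$. Therefore
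\[
|S\setminus H_w|\le\frac{5q}{p\phi}=\frac{\phi\Theta}8 .
\]
Take a vertex set with volume between $\Theta/2$ and $\vol(S)/2$. By (E), adding its neighbors along $S\cap H_w$ multiplies its volume by at least $1+\phi/2$. It follows that any two sets of volume at least $\Theta/2$ are joined by a path of $O(\lambda^2)$ edges of $S\cap H_w$.

\emph{Step 3: the neighbors of an edge of $a_w$.} Let $(j,m)\in a_w\cap S$. We claim that more than half of the edges of $S$ at $j$ lie in $H_w$, and likewise at $m$. The two statements are symmetric, so suppose that the first fails.

By (N) and Step 2, there are edges $(j,m_1)\in S\setminus H_w$ and $(j_1,m)\in S$ such that a path of $O(\lambda^2)$ edges of $S\cap H_w$ joins $m_1$ to $j_1$. Together with $(j,m)$, these form a closed walk. The alternating sum of $r_w$ along it is $r_w(j,m_1)+r_w(j_1,m)$.

The dual variables cancel in an alternating sum. Since $\|w-\tilde w\|_\infty\le\varepsilon$, and $r_{\tilde w}\le\varepsilon$ on $S$, the sum is $O(\varepsilon\lambda^2)$. It is less than $1$ by the choice of $\varepsilon$. On the other hand, $j$ and $m$ share a class, and so do $j_1$ and $m_1$. So either $(j,m_1)$ is a loop of the class digraph, or it forms a directed cycle with $(j_1,m)$. Both cases contradict Lemma~\ref{lem:fas}.

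\emph{Step 4: the mass of the cores.} Apply Lemma~\ref{lem:levels} to $a_w$ and $F$, with $\xi=\ell$ outside $B$ and $\xi=0$ on $B$. Each edge $e=(j,m)\in a_w\setminus B$ crosses exactly the levels in $[f(j),f(m))$, an interval of length $\ell_e$. By part (i) applied to $B$, at most $q$ of these intervals contain any one level.

Call $\theta$ \emph{bad} if $y_x(\theta)>8q$, and \emph{good} otherwise. The bad levels have measure at most $V'/(8q)$. They therefore account for length at most $V'/8$ in all these intervals together.

At a good level, part (ii) shows that at most $18q/p<\phi\Theta/2$ edges of a core $S$ cross. By (E), one side of the level has volume less than $\Theta/2$ in $S$. Let $\theta_-$ be the least level with $\vol\{f\le\theta_-\}\ge\Theta/2$, and let $\theta_+$ be the least level with $\vol\{f>\theta_+\}<\Theta/2$. Every good level is less than $\theta_-$ or at least $\theta_+$.

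Let $(j,m)\in a_w\cap S$. Edges of $H_w$ are not in $F$. By Step 3, more than half of the neighbors of $j$ have $f<f(j)+2s$, and more than half of the neighbors of $m$ have $f>f(m)-2s$. By (N), $\theta_-<f(j)+2s$ and $\theta_+>f(m)-2s$. The good levels in $[f(j),f(m))$ thus lie in
\[
[\theta_--2s,\theta_-)\cup[\theta_+,\theta_++2s).
\]
So good levels account for length at most $4sq$ in all the edges of $a_w\cap S$ together. This is less than half of the mass of $S$, which is at least $ps\Theta\ge40sq$.

Let $\sigma$ be the total mass of the cores. We have shown that, for every $w$, the edges of $a_w$ in the cores have total length at most $V'/8+\sigma/2$. Averaging over the combination $x$ gives $\sigma\le V'/8+\sigma/2$, that is, $\sigma\le V'/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that each phase fails with probability at most $\delta/3$, given that the earlier phases succeeded.

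\emph{1) Fixing phase.} An unfixed user is alone with probability at least $1/M$ in each slot. So all users find homes except with probability $Ke^{-C\Lambda}$, and the homes are distinct. At least one candidate survives each round of the election. Two given users both survive all rounds only if their coins always agree. So the leader is unique except with probability $K^22^{-C\Lambda}$. All later messages are then error free. This phase takes $O(M\Lambda)$ slots.

\emph{2) Exploration phase.} In each slot of random hopping, a user gets a collision-free sample of a given channel with probability at least $1/(eM)$. By Chernoff's and Hoeffding's inequalities, all estimates are within $g/3$ of the means, except with probability $\delta/9$.

In that case some optimal matching uses only shortlisted channels. Indeed, suppose that a user is off her shortlist in an optimal matching. One of her $K$ shortlisted channels is unused. Moving her there loses at most $2g/3$, so by \eqref{eq:gap} the matching stays optimal. Repeating this proves the claim. Hence $w^*$ is an instance on $G$, and its optimal matchings have value $J_1$.

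In a naming round, a visit to another user's station collides with probability at least $3/4$. A visit to a channel that is nobody's station collides with probability less than $1/4$. Each shortlisted channel is visited with probability at least $1/(4K)$ per slot. So, except with probability $\delta/9$, every user in every round flags exactly the stations on her shortlist.

Given two distinct shortlisted channels, the first is a station and the second is not with probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$ in each round. Distinct polynomials of degree at most $CK\Lambda$ agree on at most that many field elements. So, except with probability $\delta/9$, distinct channels are reported with distinct values. This phase takes $O(M\Lambda/g^2+K^2\Lambda^2)$ slots.

\emph{3) Matching phase.} We first prove the following invariant, which holds whatever the samples are. At the start of each pass of the outer loop,
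\begin{equation}\label{eq:inv}
\text{there are at most $e^k$ distinct representatives, and $\ell(a_w)\le k/P$ for all $w\in\W$.}
\end{equation}
It holds initially because $n!\le e^{nP}$. Note also that any two survivors $w,w'$ of a \textsc{Test} satisfy
\[
r_w(a_{w'})=w(a_w)-w(a_{w'})\le w'(a_w)-w'(a_{w'})+\kappa\le\kappa .
\]
Each $B$ is the representative of a survivor of the preceding \textsc{Test}. This gives the bounds on $r_w$ required by Lemmas~\ref{lem:split} and \ref{lem:design}.

Consider the first half of a pass. The quantity $\ell(a_w\setminus R)$ starts at most $V$ and never increases. Each of the $2t$ enlargements of $R$ adds length at most $V$. Hence $\ell(R)\le U$ and $\ell(a_w)\le U$ throughout.

An optimal matching that respects $\Pa$ can be chosen independently in each block, so \textsc{Replace} does not increase any $m_Z$. Initially $\Phi\le n^2$, and a positive $\Phi$ is at least $n^{-2}$. By Lemma~\ref{lem:split}, after $t$ iterations we have $\Phi(w)=0$, that is, $a_w\subseteq R$. At that time there are $n^{O(t\alpha\kappa)}$ groups.

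The set $R$ of the group of $w$ consists of $t$ matchings $B$ with $r_w(B)\le\kappa$, together with edges of $H_w$. Thus $r_w(R)\le t\kappa$, and the chosen $F\in\F_w$ has $|F\cap R|\le t\alpha\kappa$. The graph $R\setminus F$ contains a matching, and all its matchings are optimal for $w$. The new representative is determined by the group and by $F\cap R$. So there are now $n^{O(t\alpha\kappa)}$ representatives, each of length at most $U$.

Since $\kappa=O(k\sqrt{\lambda/P})$, $U=O(k\lambda/P)$ and $P=C\lambda^9$, the quantity $\lambda t(\alpha\kappa+U)$ is an arbitrarily small constant fraction of $k$. The number of new representatives is therefore at most $e^{k/4}$. By Lemmas~\ref{lem:replace} and \ref{lem:split}, the number at any earlier time in the pass was at most $e^kn^{O(t\alpha\kappa+tU)}\le e^{2k}$.

In the second half, each iteration starts with $\ell(a_w)\le V'$, where $V'>V/2\ge4$. After \textsc{Replace} we have $\ell(a_w\setminus B)\le V'$ and $\ell(a_w)\le2V'\le2U$. Lemma~\ref{lem:design} then gives $\ell(a_w)\le3V'/4$. There are $O(\log t)$ iterations, and each multiplies the number of representatives by $n^{O(U)}$. The pass ends with at most $e^{k/2}$ representatives, each of length at most $V/2$. This proves \eqref{eq:inv}.

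There are $O(\lambda)$ passes and $O(\lambda^3)$ batches in all. Since $\kappa/V'=O(\lambda^5)$, every design has load $n\lambda^{O(1)}$.

We next bound the probability of error, using \eqref{eq:hoef}.
\begin{itemize}
\item The first batch excludes $w^*$ with probability at most $2n^2e^{-L\varepsilon^2/2}$.
\item A \textsc{Test} concerns at most $e^{2k}$ matchings of length at most $2U$. It discards $w^*$ with probability at most $2e^{2k-Lk/4}$.
\item A \textsc{Replace} discards $w^*$ with probability at most $n^{O(1)}e^{-L/200}$.
\item The last batch concerns at most $e^{8P}$ matchings of length at most $8$. It estimates one of them with error $1/2$ or more with probability at most $2e^{8P-L/16}$.
\end{itemize}
By the choice of $L$, these probabilities sum to at most $\delta/3$ over the whole phase. If none of the events occurs, then $a_{w^*}$ is among the last representatives, and the announced matching has loss less than $1$ under $w^*$. It is therefore optimal.

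It remains to carry out a batch. For $0\le i\le\lambda$, consider the edges of real users with $2^{-i}\le\ell_e<2^{1-i}$. They form a graph of maximum degree $d_i\le\min\{K,2^{1-i}\load(\ell)\}$. By K\H{o}nig's edge coloring theorem, this graph is a union of $d_i$ disjoint partial matchings. Each of them extends to all $K$ users, because every shortlist has $K$ channels.

The leader sends each user the numbers $n$ and $d_i$ and her shortlist positions in these $O(\lambda K)$ matchings. Each matching for index $i$ is played for $\lceil2^iL/g^2\rceil$ slots. A user turns each reward $X$ into a private coin that shows heads with probability $X$, which preserves means and independence. She reports her number of heads on each shortlisted channel.

A batch thus takes $O(\lambda L\load(\ell)/g^2)$ slots of sampling and $K^2\Lambda^{O(1)}$ slots of messages. As $n\le M$, the phase takes $(M/g^2+K^2)\Lambda^{O(1)}$ slots, including the final announcement. Adding the three phases proves the theorem. \qed

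\section{Lower Bounds}

The term $M/g^2$ in Theorem~\ref{thm:main} is necessary, and so are the two statistical assumptions.

\begin{theorem}\label{thm:lower}
Let $2\le K\le M$ and $g\le1/8$. The following hold even for a central controller with common channel labels.
\begin{enumerate}
\item[(a)] Suppose that a policy commits to an optimal matching within $\tau$ slots, with probability at least $3/4$, whenever the rewards are independent and \eqref{eq:gap} holds. Then $\tau=\Omega(M/g^2)$.
\item[(b)] If it does so also when the rewards within a slot may be dependent, then $\tau=\Omega(K^2/g^2)$.
\item[(c)] Let $K\ge C$ and $g\le c/\log K$. Suppose that a policy commits to a suboptimal matching with probability at most $1/10$ on every problem with independent rewards, whatever its gap. Then on some such problem that satisfies \eqref{eq:gap}, with probability at least $1/2$, it has not committed after $cK^2/(g^2\log^3K)$ slots.
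\end{enumerate}
\end{theorem}

\begin{proof}
All random rewards below take the values $1/4$ and $3/4$.

(a) This is the standard single-user argument. Under $P_0$ all means are $1/2$. Under $P_m$ the mean $\mu_1(m)$ is raised to $1/2+g$. Then \eqref{eq:gap} holds, and a matching is optimal exactly when it gives $m$ to user 1. The divergence of $P_0$ from $P_m$ is $O(g^2)$ times the expected number of slots that user 1 spends on $m$ under $P_0$. By Pinsker's and Jensen's inequalities, the success probability averaged over $m$ is at most $1/M+O(g\sqrt{\tau/M})$.

(b) User $j$ receives $1/2$ on channel $j$. On channel $j+1$, taken cyclically in $\{1,\dots,K\}$, she receives a random reward that is common to all users and has mean $1/2\pm g/K$. She receives $1/4$ elsewhere. Both signs satisfy \eqref{eq:gap}, and they have different unique optimal matchings. A slot reveals at most one sample of the common reward, so finding the sign takes $\Omega(K^2/g^2)$ slots.

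(c) Let $h=\lfloor K/2\rfloor$. User $j$ receives $1/2$ on channel $j$, except that user 1 receives $1/2+\beta$ there, where $0\le\beta\le1/4$. For $1\le i\le h$, users $2i-1$ and $2i$ receive $1/2$ on channel $2i+1$, where $2h+1$ is read as $1$. User $2i-1$ has a random reward of mean $1/2+\theta_i$ on channel $2i$. All other rewards equal $1/4$, and we call the corresponding edges poor.

Put $Y=\sum_i\max\{\theta_i,0\}$. A matching without poor edges is either the identity or a single cycle through all the users $2i-1$. The best such cycle gains $Y-\beta$ over the identity. A matching with a poor edge gains at most $Y-1/4$. So if $Y\le\beta-g$, the identity is the unique optimum and \eqref{eq:gap} holds. If $Y>\beta$, the identity is suboptimal.

Let $d=\lceil2\log_2K\rceil$ and $\eta=16g\sqrt d/h$, and let $N+d$ be binomial with parameters $2d$ and $1/2$. Under prior 0 the $\theta_i$ are independent copies of $\eta N$ conditioned on $N$ being even. Under prior 1 we condition on $N$ being odd. The $2d$-th finite difference of a polynomial of degree less than $2d$ vanishes, so the two laws have the same first $2d-1$ moments. The same finite difference, applied to the positive part, gives
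\[
\mathbb E_1\max\{N,0\}-\mathbb E_0\max\{N,0\}=2^{1-2d}\binom{2d-2}{d-1}\ge\frac1{4\sqrt d}.
\]
Thus $\mathbb E_1Y-\mathbb E_0Y\ge4g$. Let $\beta$ be the midpoint of these two expectations. Under both priors $\mathbb EN^2=d/2$. Hence $\beta\le16gd\le1/4$, and the variance of $Y$ is at most $128g^2d^2/h$. With probability $1-o(1)$ as $K\to\infty$, we therefore have $Y\le\beta-g$ under prior 0 and $Y>\beta$ under prior 1.

Let $\tau=\lfloor1/(32\eta^2d^2)\rfloor$, and give the controller $\tau$ samples of each of the $h$ random rewards. Code the samples of one of them as signs $s_1,\dots,s_\tau$. Their density relative to fair signs is $\prod_u(1+4\theta s_u)$. Expanding the product shows that the two mixture densities have squared $L^2$ distance
\[
\sum_{b\ge2d}\binom\tau b\big(\mathbb E_0(4\theta)^b-\mathbb E_1(4\theta)^b\big)^2\le4\sum_{b\ge2d}(16\tau\eta^2d^2)^b\le8\cdot4^{-d}.
\]
The two laws of all the samples are therefore within $h2^{1-d}=o(1)$ in total variation.

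Suppose that the policy commits by slot $\tau$ with probability more than $1/2$ whenever \eqref{eq:gap} holds. Under prior 0 it then commits to the identity by that slot with probability at least $2/5-o(1)$. The same holds under prior 1, where the identity is suboptimal with probability $1-o(1)$. This contradicts the error bound of $1/10$.
\end{proof}

\section{Conclusion}

Synchronized users who recognize collisions, have independent rewards and know the gap can commit to an optimal matching in $\tilde O(M/g^2+K^2)$ slots. This holds for any number of optimal matchings, without IDs or common channel labels. For $g\le\min\{1/8,\sqrt M/K\}$ it matches, up to logarithms, the time that one user needs to find her own best channel. Two questions remain open. We do not know whether the term $K^2$, which comes from naming the channels and reporting to the leader, is needed for larger $g$. We also do not know whether the same number of slots can be achieved with polynomial computation.

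\begin{thebibliography}{99}
\bibitem{mc} J. Rosenski, O. Shamir, and L. Szlak, ``Multi-player bandits: A musical chairs approach,'' in \emph{Proc. ICML}, 2016.
\bibitem{sic} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{survey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{got} I. Bistritz and A. Leshem, ``Distributed multi-player bandits: A Game of Thrones approach,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{mv} A. Magesh and V. V. Veeravalli, ``Multi-user MABs with user dependent rewards for uncoordinated spectrum access,'' arXiv:1910.09091, 2019.
\bibitem{metc} E. Boursier, E. Kaufmann, A. Mehrabian, and V. Perchet, ``A practical algorithm for multiplayer bandits when arm means vary among players,'' in \emph{Proc. AISTATS}, 2020.
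\bibitem{beacon} C. Shi, W. Xiong, C. Shen, and J. Yang, ``Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{gknz} S. Gilbert, F. Kuhn, C. Newport, and C. Zheng, ``Efficient communication in cognitive radio networks,'' in \emph{Proc. PODC}, 2015.
\bibitem{cpe} S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen, ``Combinatorial pure exploration of multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{cglqw} L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, ``Nearly optimal sampling algorithms for combinatorial pure exploration,'' in \emph{Proc. COLT}, 2017.
\bibitem{seymour} P. D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol. 15, pp. 281--288, 1995.
\bibitem{enss} G. Even, J. Naor, B. Schieber, and M. Sudan, ``Approximating minimum feedback sets and multicuts in directed graphs,'' \emph{Algorithmica}, vol. 20, pp. 151--174, 1998.
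\bibitem{kvv} R. Kannan, S. Vempala, and A. Vetta, ``On clusterings: Good, bad and spectral,'' \emph{J. ACM}, vol. 51, pp. 497--515, 2004.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Relat. Fields}, vol. 113, pp. 221--253, 1999.
\bibitem{cailow} T. T. Cai and M. G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol. 39, pp. 1012--1041, 2011.
\end{thebibliography}

\end{document}
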